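# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE MODIFIED SUCCESSIVE APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Sun stated a global convergence theorem for a modified successive approximation method for continuous nonsmooth equations. It assumes a bounded level set and nonsingular approximating Jacobians at the iterates and, eventually, at one accumulation point. We give a short proof under the same hypotheses. A single strict descent inequality yields both termination of the line search and convergence. The proof also closes a gap in the original argument.

**Key words** nonsmooth equation; successive approximation; Armijo line search; global convergence.

## 1 Introduction

This note concerns the equation

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

where $F:R^n\to R^n$ is only assumed continuous. Vector norms are Euclidean, $\|g\|=\sup_x\|g(x)\|$ for a map $g$, and smooth means continuously differentiable.

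The successive approximation method (SAM) of Qi and Chen [2] splits $F=f_k+g_k$ with $f_k$ smooth. It searches along the direction $-f_k'(x_k)^{-1}F(x_k)$, using the merit functions

$$\theta(x)=\tfrac12\|F(x)\|^2,\qquad \theta_k(x)=\tfrac12\|f_k(x)\|^2.$$

The splitting is renewed when $\|g_k\|\ge\alpha\|F(x_{k+1})\|$, for a fixed $\alpha\in(0,1)$. Xu and Sun [1] replaced $\|g_k\|$ in this test by the single value $\|g_k(x_{k+1})\|$, and controlled $\|g_k\|$ by an auxiliary sequence $\beta_k$. The same direction and line search appear, with a different renewal rule, in the later smoothing Newton method of Chen, Qi and Sun [3].

The hard case of the convergence theorem [1, Theorem 1] is that of finitely many renewals. In [1] it is treated by uniform estimates for the line search near an accumulation point. The other standard treatment of backtracking lets the step sizes tend to zero along a subsequence and applies the mean value theorem to the last rejected steps; see [4, Proposition 1.2.1].

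We need neither device. We run the line search *at the accumulation point itself*. If that point is not a solution, some fixed trial step passes the test strictly there, and by continuity the same step passes at nearby iterates. Thus the lemma that makes the method well defined also makes it converge.

The principle that descent persists near a nonsolution is classical: it underlies the convergence theorems of Zangwill [5] and Polak [6]. The derivative computation in Lemma 1, the division into cases by the number of renewals, and the estimate at a renewal are taken from [1], which builds on [2]. All of them are proved below. Our contribution is the shorter treatment of finitely many renewals. It also repairs the proof in [1], which claims that this case cannot occur; Section 3 shows that it can.

## 2 Method and Global Convergence

**Definition 1** A splitting $F=f_k+g_k$ is a *normal decomposition* at step $k$ if $f_k$ is smooth and

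$$\|g_k(x_k)\|\le\alpha\|F(x_k)\|,\qquad \|g_k\|\le\beta_k. \tag{2}$$

It is convenient to write the line search test of [1] in terms of the continuous function

$$A_k(x,d,t)=\theta_k(x+td)-\theta_k(x)+2\sigma t\,\theta(x).$$

**The modified successive approximation method (MSAM)**

Fix $\rho,\alpha,\delta\in(0,1)$ and $\sigma\in(0,1-\alpha)$. Start from $x_0$ and $F=f_0+g_0$, where $f_0$ is smooth and $\|g_0\|<\beta_0:=\frac\alpha2\|F(x_0)\|$. For $k=0,1,\dots$:

1. Find $d_k$ with $f_k'(x_k)d_k=-F(x_k)$.

2. Take the least integer $m_k\ge0$ with $A_k(x_k,d_k,\rho^{m_k})\le0$, and put $x_{k+1}=x_k+\rho^{m_k}d_k$.

3. Stop if $F(x_{k+1})=0$. If $\|g_k(x_{k+1})\|<\alpha\|F(x_{k+1})\|$, *keep* the data: $(f_{k+1},g_{k+1},\beta_{k+1})=(f_k,g_k,\beta_k)$. Otherwise *renew* them: put $\beta_{k+1}=\delta\beta_k$ and choose $F=f_{k+1}+g_{k+1}$ with $f_{k+1}$ smooth and
$$\|g_{k+1}(x_{k+1})\|\le\tfrac\alpha2\|F(x_{k+1})\|,\qquad\|g_{k+1}\|\le\beta_{k+1}.$$

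The choice in Step 3, taken for granted in [1], is always possible: for every $\varepsilon>0$ there is a smooth $f$ with $\|F-f\|\le\varepsilon$ [7, Theorem 6.21]. By construction, $F(x_k)\ne0$ and (2) hold whenever iteration $k$ begins.

**Assumption 1** The set $D_0=\{x:\theta(x)\le(1+\alpha)^2\theta(x_0)\}$ is bounded.

**Assumption 2** Each matrix $f_k'(x_k)$ is nonsingular.

**Lemma 1** *Let $x,d\in R^n$ satisfy $F(x)\ne0$, $\|g_k(x)\|\le\alpha\|F(x)\|$ and $f_k'(x)d=-F(x)$. Then $A_k(x,d,\rho^m)<0$ for some integer $m\ge0$.*

**Proof** The function $t\mapsto A_k(x,d,t)$ vanishes at $t=0$. Since $f_k=F-g_k$, its derivative there is

$$-f_k(x)^TF(x)+\sigma\|F(x)\|^2=g_k(x)^TF(x)-(1-\sigma)\|F(x)\|^2\le(\alpha+\sigma-1)\|F(x)\|^2<0.$$

So the function is negative for all small $t>0$. ∎

**Theorem 1** *Under Assumptions 1 and 2, the MSAM is well defined and all its iterates lie in $D_0$. Suppose also that it generates an infinite sequence with an accumulation point $x^*$ at which $f_k'(x^*)$ is nonsingular for all large $k$. Then $F(x_k)\to0$, and every accumulation point of $\{x_k\}$ solves (1).*

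**Proof** Step 1 is possible by Assumption 2, and Step 2 by Lemma 1 at $(x_k,d_k)$. An iterate at which the method stops is a zero of $F$, so it lies in $D_0$. For the other iterates put $v_k=\|f_k(x_k)\|+\beta_k$, and let $c=2+2/\alpha$. By (2),

$$\|F(x_k)\|\le v_k\le\|F(x_k)\|+2\beta_k.$$

In particular $v_0\le c\beta_0$. Step 2 decreases $\|f_k\|$ from $x_k$ to $x_{k+1}$, and a renewal occurs only when $\|F(x_{k+1})\|\le\beta_k/\alpha$. Therefore

$$v_{k+1}\le v_k\ \text{ if the data are kept},\qquad v_{k+1}\le c\beta_k\ \text{ if they are renewed}. \tag{3}$$

Since $\beta_k$ is nonincreasing, induction gives $\|F(x_k)\|\le v_k\le c\beta_0=(1+\alpha)\|F(x_0)\|$, that is, $x_k\in D_0$.

If there are infinitely many renewals, then $\beta_k\to0$, so (3) gives $v_k\to0$ and hence $F(x_k)\to0$.

Otherwise $f_k,g_k,A_k$ equal fixed functions $f,g,A$ for large $k$. By Step 2, the sequence $\|f(x_k)\|$ is then eventually decreasing. Hence it converges, necessarily to $\|f(x^*)\|$, and

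$$2\sigma\rho^{m_k}\theta(x_k)\le\tfrac12\|f(x_k)\|^2-\tfrac12\|f(x_{k+1})\|^2\to0. \tag{4}$$

Along a subsequence with $x_k\to x^*$ we have $d_k\to d^*:=-f'(x^*)^{-1}F(x^*)$, and (2) gives in the limit

$$\|g(x^*)\|\le\alpha\|F(x^*)\|. \tag{5}$$

Suppose $F(x^*)\ne0$. Lemma 1 provides $m$ with $A(x^*,d^*,\rho^m)<0$. By continuity, $A(x_k,d_k,\rho^m)<0$ far along the subsequence, so $m_k\le m$ there. This contradicts (4), since $\theta(x_k)\to\theta(x^*)>0$ along the subsequence.

Thus $F(x^*)=0$, and (5) gives $f(x^*)=0$. By (2), for the whole sequence and large $k$,

$$(1-\alpha)\|F(x_k)\|\le\|f(x_k)\|\to\|f(x^*)\|=0.$$

In both cases $F(x_k)\to0$, and continuity of $F$ gives the last assertion. ∎

## 3 Some Discussions

**The gap in the original proof.** When renewals cease, inequality (7) of [1] asserts that $\|F(x_k)\|>\|g_{k-1}\|/\alpha$. This is used to derive a contradiction and conclude that renewals never cease. The inequality follows from the test of the SAM, but not from the pointwise test of the MSAM.

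For a counterexample take $n=1$, $\alpha=\frac12$, $\sigma=\frac14$, $x_0=1$ and

$$f_0(x)=x,\qquad g_0(x)=\tfrac14\min\{|x|,1\},\qquad F=f_0+g_0.$$

Then $\|g_0\|=\frac14<\frac5{16}=\beta_0$. For $0<|x|\le1$ we have $\frac34|x|\le|F(x)|\le\frac54|x|$, and so $|g_0(x)|<\alpha|F(x)|$. The full step takes such an $x$ to $-|x|/4$, and it is accepted because

$$A_0(x,-F(x),1)\le-\tfrac{15}{32}x^2+\tfrac{25}{64}x^2<0.$$

Hence $x_k=-4^{-k}$ for $k\ge1$, and the method neither stops nor renews. Here $F$ is nonsmooth and every hypothesis of Theorem 1 holds, yet $F(x_k)\to0$ while $\|g_k\|=\frac14$. So the case of finitely many renewals cannot be excluded. Convergence has to be proved in that case too, as it is above.

**The original method.** The theorem in [1] is printed with the name SAM, although its proof concerns the MSAM. The proof above covers both readings. The SAM, as described in [1], has the same Steps 1 and 2 and starts with $\|g_0\|\le\frac\alpha2\|F(x_0)\|$, where we may assume $F(x_0)\ne0$. It renews when $\|g_k\|\ge\alpha\|F(x_{k+1})\|$, and then requires

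$$\|g_{k+1}\|<\min\{\tfrac\alpha2\|F(x_{k+1})\|,\tfrac12\|g_k\|\}.$$

Put $\beta_0=\frac\alpha2\|F(x_0)\|$ and halve $\beta_k$ at each renewal. Then (2) holds at every step, and $\|F(x_{k+1})\|\le\beta_k/\alpha$ at every renewal. The proof uses nothing else about the renewal rule.

**The hypotheses.** Assumption 1 is not used in the proof; its role is to guarantee that accumulation points exist. The hypothesis on $x^*$ is needed only when there are finitely many renewals.
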